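# A Critical SNR for Shannon–Kotel'nikov Mappings with Non-Self-Intersecting Canal Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dimension expanding Shannon–Kotel'nikov (S-K) mapping is protected against anomalous errors by a canal surface, a tube of the radius of the noise that must not intersect itself. We ask at what signal-to-noise ratio (SNR) such a tube can be folded into the channel space at all. We consider smooth $M{:}N$ mappings of a ball of source vectors under a peak power constraint. The gain over linear transmission is measured by the least stretch of the mapping, and we put $s=\mathrm{SNR}\cdot N/(N-M)$.

For $M\ge5$ the critical value of $s$ is $3M/(M+2)$. Below it the gain is bounded, however large $N$ is. Above it, for fixed $M$ and $N\to\infty$, shape preserving mappings attain the Gilbert–Varshamov exponent of discrete constellations, so the exponent jumps. For curves the critical value is $2$, and for $M=2,3,4$ we locate it only within $[2,15/7]$. For $1\le s<3$ and large $M$, the best stretch over all $N$ is $\sqrt{2/(3-s)}$ to within $3/4$. We also give constructions whose gain does not deteriorate as $M\to\infty$ at a fixed ratio $N/M$.

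**Index Terms:** Joint source-channel coding, analog mappings, canal surfaces, scalar curvature, spherical codes.

## I. Introduction

Analog error reduction is obtained by stretching the source space and folding it into the region allowed by the power constraint. Floor and Ramstad [1] describe this geometrically. Stretching reduces the weak noise distortion, and anomalous errors are controlled by a canal surface that does not intersect itself. By comparing volumes, they show that shape preserving mappings whose canal surfaces fill the channel space would reach the optimal performance theoretically attainable (OPTA) in high dimension. Whether such mappings exist is left open.

Volume is not the only restriction. A connected mapping has to turn around inside the channel space, and its canal surface limits how sharply it can turn. This paper determines the SNR at which turning becomes possible, and what it costs.

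Long curves with well separated folds have been constructed on flat tori [2], [3]. The closest results, however, come from differential geometry. Gromov [4] found isometric immersions of $\mathbb R^M$ into the unit ball of $\mathbb R^N$, $N\ge100M^2$, with squared normal curvature $3M/(M+2)$. Petrunin [5] proved that no immersed torus does better, and [4] adapts his argument to expanding immersions of $\mathbb R^M$. The constant $3M/(M+2)$ is theirs. Their problem concerns curvature alone: the immersions may come arbitrarily close to themselves, and there is no size to be maximized. The tube radius of a fixed manifold under a Gaussian embedding was studied in [6].

Our objective is the size of the largest source ball that can be embedded together with its tube. To our knowledge, neither the jump of its exponent nor its value below the critical SNR has been established before.

Section II formulates the problem. Section III treats SNRs below the critical value and Section IV those above it. Section V gives a discussion. The proofs are in the appendices.

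## II. Problem formulation and preliminaries

Let $B^n_R$ be the open ball of radius $R$ in $\mathbb R^n$, and let $r=N/M>1$. The letters $C$ and $c$ denote positive constants, which are absolute unless stated otherwise.

### A. The canal condition

We scale the channel space so that the peak power constraint is the unit ball. For a smooth mapping $S$, let $G=DS^{\mathsf T}DS$ be its metric tensor and $T_x$ its tangent space at $x$.

**Definition 1** (*Admissible mapping*). A smooth injective $S:B^M_L\to\mathbb R^N$ is *$s$-admissible* if $|S|\le1$, $G\succeq I$, and

$$\operatorname{dist}\big(S(y)-S(x),\,T_x\big)\le\frac{\sqrt s}{2}\,|S(y)-S(x)|^2\qquad\text{for all }x,y.\tag{1}$$

It is *shape preserving* if $G$ is a constant multiple of $I$. The supremum of the possible $L$ is denoted $L(M,N,s)$.

Inequality (1) says that $S(x)$ remains a nearest point of the mapping to $S(x)+n$ for every normal vector $n$ with $|n|\le1/\sqrt s$. This is Federer's form [7] of the requirement in [1, Lemma 1] that the canal surface of radius $1/\sqrt s$ should not intersect itself. It holds automatically for pairs with $|S(y)-S(x)|\ge2/\sqrt s$.

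Suppose that the source lies in a ball of radius $\sigma_x\sqrt M$, the channel input has energy at most $NP$, and $\mathrm{SNR}=P/\sigma_n^2$. As in [1, Sec. IV-A], we give the canal the radius $\sigma_n\sqrt{N-M}$ of the normal noise component. Then

$$s=\mathrm{SNR}\cdot\frac{r}{r-1}.$$

The weak noise distortion $(\sigma_n^2/M)\,E\operatorname{tr}G^{-1}$ of the rescaled mapping gives a signal-to-distortion ratio (SDR) of at least $r\,\mathrm{SNR}\cdot L^2$, with equality if $G=I$. Linear mappings have $L\le1$. We therefore call $L^2$ the *gain*. Throughout, the SDR of a mapping means this weak noise SDR.

### B. OPTA and discrete constellations

OPTA is $\mathrm{SDR}=(1+\mathrm{SNR})^r$, which grows exponentially in $r$. The corresponding exponent of a mapping is $r^{-1}\ln L^2$.

Let $A(N,s)$ be the largest number of points in the closed unit ball of $\mathbb R^N$ at mutual distances at least $2/\sqrt s$. For $s>2$, the Gilbert–Varshamov bound for spherical codes [8] and Rankin's bound [9] give

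$$E_{\rm GV}(s)-o(1)\le\frac2N\ln A(N,s)\le\ln\frac s2+o(1),\qquad E_{\rm GV}(s)=\ln\frac{s^2}{4(s-1)}.\tag{2}$$

### C. Relevant concepts from differential geometry

Let $\mathrm{II}$ be the second fundamental form of $S$, $H$ its trace, and $\mathrm{Sc}$ the scalar curvature of $G$. The *normal curvature* in a unit tangent direction $v$ is $|\mathrm{II}(v,v)|$. Its mean square over all directions is $(|H|^2+2|\mathrm{II}|^2)/(M(M+2))$, and the Gauss equation reads $\mathrm{Sc}=|H|^2-|\mathrm{II}|^2$. Hence, as in [5], normal curvatures at most $\sqrt s$ imply

$$\mathrm{Sc}\ge\tfrac32|H|^2-\tfrac12M(M+2)\,s.\tag{3}$$

**Lemma 1.** Let $S$ be $s$-admissible and put $\rho=1/\sqrt s$.

1. The normal curvatures of $S$ are at most $\sqrt s$.
2. If $|y|<L-\pi\rho$ and $|x-y|>\pi\rho$, then $|S(x)-S(y)|\ge2\rho$.

*Proof:* See Appendix B.

We shall use the constants

$$s_M=\frac{3M}{M+2},\qquad s_M^-=\max\{2,s_M\},\qquad s_M^+=\begin{cases}2,&M=1,\\ 15/7,&M=2,3,4,\\ s_M,&M\ge5.\end{cases}$$

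Note that $s_M^-=s_M^+$ for $M=1$ and for $M\ge5$.

## III. The gain below the critical SNR

The first restriction comes from packing, and discrete constellations share it.

**Proposition 1** (*Packing bound*). If $s<2$, then
$$L(M,N,s)\le\frac{\pi}{\sqrt s}\Big(1+\frac1{2-s}\Big).$$
For every $s$,
$$L(M,N,s)\le\frac{\pi+4A(N,s)^{1/M}}{\sqrt s}.$$

*Proof:* See Appendix B.

The second restriction comes from the mapping being connected.

**Proposition 2** (*Curvature bound*). Let $j$ be the first positive zero of the Bessel function $J_{M/2-1}$. If $s<s_M$, then for every $N$,

$$L(M,N,s)\le0.3+j\sqrt{\frac{8}{M(M+2)(s_M-s)}}\le0.3+\sqrt{\frac7{s_M-s}}.\tag{4}$$

*Proof:* See Appendix B.

In high dimension the first bound in (4) is tight up to an additive constant.

**Proposition 3** (*Largest stretch below the critical SNR*). Let $1\le s<3$ and $L_M(s)=\sup_NL(M,N,s)$. Then

$$L_M(s)\ge\sqrt{\frac2{3-s}}-\frac34\quad\text{for every }M,\qquad\limsup_{M\to\infty}L_M(s)\le\sqrt{\frac2{3-s}}+0.3 .$$

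*Proof:* See Appendix B.

**Remark 1.** Fix $\mathrm{SNR}<3$, that is, below 4.77 dB, and take $r$ large. As $M\to\infty$, the SDR of an admissible shape preserving mapping is then at most linear in $r$, while OPTA is exponential in $r$. In this range no admissible mapping realizes the potential identified in [1, Proposition 7].

**Remark 2.** For shape preserving mappings the curvature bound persists with a Gaussian source and average power. Let $X\sim\mathcal N(0,I_M)$, $G=\alpha^2I$ on $\mathbb R^M$, and $E|S(X)|^2\le1$. The gain over linear transmission is $\Gamma=M\alpha^2$. Integration by parts gives $\Gamma=E\langle S,\,DS\,X-\Delta S\rangle$. Here $DS\,X$ is tangent and $\Delta S=\alpha^2H$ is normal. If the normal curvatures are at most $\sqrt s$, then (3) with $\mathrm{Sc}=0$ gives $|H|^2\le M^2s/s_M$. By Cauchy–Schwarz, $\Gamma^2\le\Gamma+\Gamma^2s/s_M$. Hence $\Gamma\le s_M/(s_M-s)$ when $s<s_M$.

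## IV. Asymptotic analysis above the critical SNR

### A. Fixed source dimension

One might expect the exponent to rise gradually from zero, since just above $s_M$ there is almost no curvature to spare. It does not.

**Proposition 4** (*Gilbert–Varshamov bound for connected mappings*). Fix $M$ and $s>s_M^+$. There are $s$-admissible shape preserving mappings $B^M_{L_N}\to\mathbb R^N$ with

$$\liminf_{N\to\infty}\frac MN\ln L_N^2\ \ge\ E_{\rm GV}(s).$$

*Proof:* See Appendix C.

**Corollary 1** (*Critical SNR*). Fix $M$ and let $N\to\infty$.

1. If $s<s_M^-$, then $L(M,N,s)$ remains bounded.
2. If $s>s_M^+$, then
$$E_{\rm GV}(s)-o(1)\le r^{-1}\ln L(M,N,s)^2\le\tfrac2N\ln A(N,s)+o(1).$$

Thus the critical value is $2$ for $M=1$ and $3M/(M+2)$ for $M\ge5$. For $M\ge5$ the exponent jumps there from $0$ to at least $-\ln\big(1-(\tfrac{M-4}{3M})^2\big)$.

*Proof:* Combine Propositions 1, 2 and 4. ∎

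**Example 1.** Take $s=2.5$. For $M\le9$ the gain grows exponentially in $N$. For $M\ge11$ it is bounded. A hybrid discrete-analog mapping, made of small parallel flat patches placed at the points of a spherical code, has exponential gain at this $s$ for every $M$. The interval $2<s<s_M$ is therefore the price of connectedness.

**Remark 3.** For fixed $M$, large $r$ and large $s$, the exponent lies between $\ln(s/4)$ and $\ln(s/2)$ by (2), whereas that of OPTA is $\ln(1+s)$. The canal condition then costs between 3 and 6 dB of SNR asymptotically, just as a minimum distance requirement does for discrete constellations.

### B. Fixed dimension change factor

The limit in [1] is $M\to\infty$ at fixed $r$, which Proposition 4 does not cover. A random projection shows that the same critical value governs this limit for large $r$, if shape is preserved only approximately.

**Proposition 5** (*Gain uniform in $M$*). Let $0<\varepsilon<1$, $L\ge2$ and $N\ge C\varepsilon^{-2}M\ln L$. Then there is an $(s_M^++\varepsilon)$-admissible mapping $B^M_L\to\mathbb R^N$ with $I\preceq G\preceq(1+\varepsilon)I$.

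*Proof:* See Appendix C.

For each $s>3$ the gain is thus exponential in $r$ for large $r$, uniformly in $M$. For small $r$ we instead fold the source one block at a time, reusing the same spare dimensions.

**Proposition 6** (*Every ratio*). For each $r_0>1$ there are $\beta,s_0>0$ such that $L(M,N,s)\ge s^\beta$ whenever $N\ge r_0M$, $N-M\ge25$ and $s\ge s_0$.

*Proof:* See Appendix C.

These mappings are not required to be shape preserving. Their SDR grows at least like $\mathrm{SNR}^{1+2\beta}$, uniformly in $M$.

## V. Summary, discussion and extensions

A canal surface of the radius of the noise cannot be folded at every SNR. For $M\ge5$ there is a critical value, which tends to 4.77 dB as $M$ and $r$ grow. Below it, extra bandwidth gives a connected mapping only a bounded gain. Above it, for fixed $M$, a single shape preserving sheet attains the Gilbert–Varshamov exponent.

The converse results concern the canal condition, which excludes every self-intersection of the tube. They do not apply to mappings that tolerate rare anomalous errors.

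*Future extensions:*

**1) Low dimensions.** For $M=2,3,4$ we have only located the critical value between 3.01 and 3.31 dB.

**2) The exact exponent.** We do not know whether connected mappings match the best spherical codes, should those exceed $E_{\rm GV}$.

**3) Fixed ratio.** The constants in Propositions 5 and 6 are far from optimal. We do not know whether the slope of OPTA is attainable uniformly in $M$.

## Appendix A. Homogeneous mappings

**Lemma 2.** Let $\Psi$ be a smooth isometric immersion of $\mathbb R^M$, or of a round sphere, into the unit sphere of a Hilbert space. Suppose that $\langle\Psi(x),\Psi(y)\rangle=K(d)$, where $d$ is the geodesic distance. Let $[0,d_1]$ be the largest interval on which $K'\le0$. If $s\ge K''''(0)$ and $K(d)\le1-2/s$ for all distances $d>d_1$, then $\Psi$ is injective and satisfies (1).

*Proof.* Put $u=1-K$. The chord has squared length $2u$. Its tangential part points along the geodesic and has length $|u'|$. Its normal part therefore has length $n=(2u-u'^2)^{1/2}$, and (1) reads $n\le\sqrt s\,u$.

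Let $\gamma$ be the image of a unit speed geodesic. The vector $\gamma''(0)$ is normal, and $|\gamma''(0)|^2=K''''(0)\le s$. Hence
$$1-u''(d)=\langle\gamma''(0),\gamma(d)-\gamma(0)\rangle\le\sqrt s\,n .$$
On $[0,d_1]$ this gives $(n^2)'=2u'(1-u'')\le2\sqrt s\,nu'$, and so $n\le\sqrt s\,u$. Beyond $d_1$ we have $n^2\le2u\le su^2$. Finally, $u>0$ for $d>0$. ∎

For a mapping $F$ on $\mathbb R^M$, a unit vector $v$ and $0\le d\le3$, define
$$a=\int_0^1\partial_vF(x+tdv)\,dt,\qquad b=\int_0^1(1-t)\,\partial_v^2F(x+tdv)\,dt .$$
Then $F(x+dv)-F(x)=da=d\,\partial_vF(x)+d^2b$. For these *near pairs*, (1) becomes

$$\operatorname{dist}(b,T_x)\le\tfrac12\sqrt s\,|a|^2 .\tag{5}$$

**Lemma 3.** Put $\sigma=s_M^+$. There is a rotation invariant law $\mu$ on $\mathbb R^M$ for which $\Psi(x)=e^{i\omega\cdot x}\in L^2(\mu)$ is isometric and has the following properties.

1. It satisfies (1) with $s=\sigma$.
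2. $K(d)\le1-2/\sigma$ for $d\ge3$.
3. $|a|\ge1/3$ for near pairs.
4. Its derivatives of order at most 4 have operator norm at most $C$.

*Proof.* We first verify the hypotheses of Lemma 2.

*Case $M=1$.* Let $\mu$ have density proportional to $\omega^2e^{-3\omega^2/2}$. Then $K(d)=(1-d^2/3)e^{-d^2/6}$ and $K''''(0)=5/3$. Also $d_1=3$, and $K<0$ beyond $d_1$.

*Case $M\ge5$.* Let $\mu$ be uniform on the sphere of radius $\sqrt M$. Then $K''''(0)=E\omega_1^4=s_M$ and
$$K=\Gamma(\nu+1)(2/z)^\nu J_\nu(z),\qquad z=\sqrt M\,d,\quad \nu=M/2-1 .$$
Let $j_{\nu,i}$ be the positive zeros of $J_\nu$. The kernel decreases until $z=j_{\nu+1,1}>j_{\nu,1}$, and it is nonpositive on $[j_{\nu,1},j_{\nu,2}]$. It remains to show $K\le(M-4)/(3M)$ for $z\ge j_{\nu,2}$.

For $M=5$ we have $K=3(\sin z-z\cos z)/z^3$ and $j_{3/2,2}>7.7$. Hence $K\le3\sqrt{1+z^2}/z^3<0.052<1/15$.

For $M\ge6$, that is $\nu\ge2$, we use three known facts: $j_{\nu,1}^2>(\nu+1)(\nu+5)$ [10], $j_{\nu,2}-j_{\nu,1}>\pi$, and $|J_\nu|\le2^{-1/2}$ [11]. They give $j_{\nu,2}>\nu+5.6$ and
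$$K\le2^{-1/2}\,\Gamma(\nu+1)\big(2/(\nu+5.6)\big)^\nu .$$
At $\nu=2$ this is below $0.1<1/9$. With $y=(\nu+1)/(\nu+5.6)<1$, its logarithmic derivative in $\nu$ is at most $\ln(2y)-y+1/(\nu+5.6)<0$. So $K<1/9\le(M-4)/(3M)$.

*Cases $M=2,3,4$.* Take a marginal of the law for $M=5$. The kernel is unchanged.

Property 1 now follows from Lemma 2. On $[0,d_1]$ we have $u'^2\ge2u-\sigma u^2$, so $\arccos(1-\sigma u)$ increases at rate at least $\sqrt\sigma$ while $u<2/\sigma$. Thus $u$ reaches $2/\sigma$ by $d=\pi/\sqrt\sigma<3$ and never falls below it again. Moreover the chord has length at least $\min\{2d/\pi,\,2/\sqrt\sigma\}$. This gives properties 2 and 3. Property 4 follows from Hölder's inequality, since $E\omega_1^8\le C$. ∎

## Appendix B. Proofs for Sections II and III

### 1) Proof of Lemma 1

For part 1, let $y\to x$ along a geodesic in (1).

For part 2, put $\phi=|S(\cdot)-S(x)|$ and suppose that $\phi(y)<2\rho$. By (1), wherever $0<\phi<2\rho$ the intrinsic gradient of $\phi$ has length at least $(1-\phi^2/4\rho^2)^{1/2}$. Along unit speed gradient descent from $y$, the quantity $\arcsin(\phi/2\rho)$ therefore falls at rate at least $1/(2\rho)$. So $\phi$ reaches zero within length $\pi\rho$. Since $G\succeq I$, the path has Euclidean length less than $\pi\rho$ and stays in $B^M_L$. By injectivity it ends at $x$. Hence $|x-y|<\pi\rho$. ∎

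### 2) Proof of Proposition 1

Suppose $n$ points $p_i$ of the unit ball have mutual distances at least $2\rho$. Then $4\rho^2n(n-1)\le\sum_{i,k}|p_i-p_k|^2\le2n^2$, so $n\le2/(2-s)$ if $s<2$. Apply this, through Lemma 1, to points spaced slightly more than $\pi\rho$ apart on a diameter of $B^M_{L-\pi\rho}$. The first bound follows.

A maximal $4\rho$-separated subset of $B^M_{L-\pi\rho}$ has at least $((L-\pi\rho)/4\rho)^M$ points. By Lemma 1 it has at most $A(N,s)$ points. This is the second bound. ∎

### 3) A spectral inequality for balls

The following inequality belongs to Gromov's theory of stabilized scalar curvature [12], and its proof is the standard Dirac operator method. We include the proof for completeness.

**Lemma 4.** Let $G\succeq I$ be a smooth metric on $B^M_R$ and let $\lambda>0$. Suppose that
$$\int4|\nabla\varphi|^2+\mathrm{Sc}\,\varphi^2\ \ge\ \lambda\int\varphi^2$$
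for all compactly supported $\varphi\in H^1$, with gradient and volume taken in $G$. Then $\lambda\le4j^2/R^2$.

*Proof.* Fix $R_1<R_2<R$. Extend $G$ from $B^M_{R_2}$ to a metric $\tilde G\succeq I$ on $\mathbb R^M$ that is Euclidean outside $B^M_R$.

*The potential.* Write $p=|x|$. Let $\xi(p)$ be the first Dirichlet eigenfunction of the Euclidean ball $B^M_{R_1}$, with eigenvalue $\eta=j^2/R_1^2$, and put $\psi=-\xi'/\xi$. By the product formula for Bessel functions, $\psi$ increases from $0$ to $\infty$ on $[0,R_1)$. It satisfies $\psi^2-\psi'-(M-1)\psi/p=-\eta$.

For large $T$, define $\psi_T=\min\{\psi,T\}$ on $[0,R_1)$, $\psi_T=T$ on $[R_1,R]$, and $\psi_T=Tp/R$ beyond. Let $F(x)=\psi_T(p)\,x/p$, and let $\|\cdot\|_1$ denote the trace norm. Then
$$V:=|F|^2-\|DF\|_1=\psi_T^2-\psi_T'-(M-1)\psi_T/p .$$
For large $T$ we have $V\ge-\eta$ everywhere and $V\ge T^2/2$ for $p\ge R_1$.

*The operator.* On the exterior algebra of $\mathbb R^M$ put $c_i=e_i\wedge{}-\iota_i$ and $\hat c_i=e_i\wedge{}+\iota_i$. These operators anticommute with one another, $c_i^2=-1$, and $\hat c_i^2=1$. Use the orthonormal frame $E_i=\tilde G^{-1/2}\partial_i$, and let $\nabla$ be the spin connection formed from the $c_i$. The $\hat c_i$ are then parallel. Define
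$$\mathcal B=\sum_ic_i\nabla_{E_i}+\sum_kF_k\hat c_k .$$
The Lichnerowicz formula [13] gives
$$\mathcal B^2=\nabla^*\nabla+\tfrac14\mathrm{Sc}+|F|^2+\sum_{i,k}(E_iF_k)\,c_i\hat c_k .$$
By the singular value decomposition, the last term has norm at most $\|DF\,\tilde G^{-1/2}\|_1\le\|DF\|_1$.

Deform $\tilde G$ linearly to $I$, and $F$ linearly to $Tx/R$. This changes $\mathcal B$ only on a compact set. It is thus a homotopy of Fredholm operators from $\{\zeta\in H^1:|x|\zeta\in L^2\}$ to $L^2$, all odd for the parity grading. The endpoint is Witten's harmonic oscillator [14], whose kernel is spanned by a Gaussian of degree zero. The graded index is therefore $1$, and $\mathcal B\zeta=0$ for some $\zeta\ne0$. With $\varphi=|\zeta|$, Kato's inequality gives
$$0\ge\int4|\nabla\varphi|^2+(\mathrm{Sc}+4V)\varphi^2 .$$

*Localization.* Take smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, where $\chi_1=1$ on $B^M_{R_1}$ and $\chi_1$ is supported in $B^M_{R_2}$. Use the identity $|\nabla\varphi|^2=\sum_i|\nabla(\chi_i\varphi)|^2-\varphi^2\sum_i|\nabla\chi_i|^2$, and apply the hypothesis to $\chi_1\varphi$. This yields
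$$0\ge(\lambda-4\eta)\int_{p<R_1}\varphi^2+(2T^2-C')\int_{p\ge R_1}\varphi^2,$$
where $C'$ does not depend on $T$. For large $T$ this forces $\lambda\le4\eta$. Let $R_1\to R$. ∎

### 4) Proof of Proposition 2

The computation is a spectral version of Petrunin's [5]. Let $S^{\top}$ and $S^\perp$ be the tangential and normal parts of the position vector, and put $\tau=|S^\top|\le1$.

Let $|x|<L-0.3$. The geodesic from $x$ in the direction $S^\top$ exists up to time $0.3$. Along it $(|S|^2)''\ge2-2\sqrt s\ge-2$, so $1\ge|S(x)|^2+2\tau t-t^2$. Taking $t=0.3\tau$ gives

$$\tau^2\le2(1-|S|^2).\tag{6}$$

Put $X=\frac32MS^\top$. Then $\operatorname{div}X=\frac32M(M+\langle H,S^\perp\rangle)$. Expanding $\int|2\nabla\varphi+\varphi X|^2\ge0$ gives
$$\int4|\nabla\varphi|^2\ge\int(2\operatorname{div}X-|X|^2)\varphi^2 .$$
Completing the square in $H$ and then using (6), we obtain on $B^M_{L-0.3}$
$$\tfrac32|H|^2+2\operatorname{div}X-|X|^2\ \ge\ M^2\big(3-\tfrac32|S^\perp|^2-\tfrac94\tau^2\big)=M^2\big(3-\tfrac32|S|^2-\tfrac34\tau^2\big)\ge\tfrac32M^2 .$$

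By (3), Lemma 4 applies with $R=L-0.3$ and $\lambda=\frac12M(M+2)(s_M-s)$. This proves the first inequality in (4). The test function $1-|x|^2$ shows that $j^2\le M(M+4)/2$, which gives the second. ∎

### 5) Proof of Proposition 3

The upper bound follows from (4), since $j/M\to1/2$.

For the lower bound, let $k$ be the largest odd integer with $k\le2/(3-s)$. On the sphere of radius $\sqrt k$ in $\mathbb R^{M+1}$, consider the Veronese mapping $\Psi(p)=(p/\sqrt k)^{\otimes k}$; see [15] for its reach. Its kernel is $K=\cos^k(d/\sqrt k)$. This decreases over all distances, and $K''(0)=-1$, $K''''(0)=3-2/k\le s$. So Lemma 2 applies.

Parametrize a hemisphere as a graph over $B^M_{\sqrt k}$. Then $G\succeq I$, so $L_M(s)\ge\sqrt k$. Finally, $\sqrt{2/(3-s)}-\sqrt k\le\sqrt3-1<3/4$. ∎

## Appendix C. Proofs for Section IV

### 1) Proof of Proposition 4

Here constants may depend on $M$, $s$ and the parameters $t,\varepsilon$ below, but not on $N$. The constants $C_2$ and $C_3$ depend on $M$ alone.

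The idea is to fix the local geometry first, using finitely many coordinates at each point. The pieces are then placed at random, which leaves the curvature unchanged.

*Step 1: a mapping of finite range.* Let $\chi(t)=\exp(-1/(4-t^2))$ on $(-2,2)$, and $\chi=0$ elsewhere. Normalize $(\chi(t-i))_{i\in\mathbb Z}$ to a unit vector of $\ell^2(\mathbb Z)$. The resulting curve is regular, because $(\ln\chi)''<0$. Reparametrize it to have constant speed $\gamma$, keeping the integers fixed, and call it $W(t)$. Its components are nonnegative, and the $i$th vanishes unless $|t-i|<2$.

Let $\mu_1$ be a finitely supported approximation of the law $\mu$ of Lemma 3, invariant under signed permutations and with covariance $I$. Put $\Psi_1(x)=e^{i\omega\cdot x}\in L^2(\mu_1)$ and
$$\Xi(x)=W(x_1/\ell)\otimes\cdots\otimes W(x_M/\ell)\otimes\Psi_1(x).$$
Every factor is a unit vector. Hence $|\Xi|=1$, and the metric of $\Xi$ is $(1+\gamma^2/\ell^2)I$.

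The kernel of $\Xi$ is $w_\ell(x,y)K_1(x-y)$, where $K_1$ is the kernel of $\Psi_1$. The factor $w_\ell$ lies in $[0,1]$ and vanishes for $|x-y|_\infty\ge4\ell$. As $\ell\to\infty$ it tends to $1$, with all derivatives tending to $0$, uniformly on near pairs.

Choose $\ell$ large. Then choose $\mu_1$ so that $K_1$ is close to $K$, together with derivatives up to order 4, on the ball of radius $4\ell\sqrt M$. For near pairs, the Gram matrix of $a,b,\partial_1\Xi,\dots,\partial_M\Xi$ is then uniformly close to that for $\Psi$. Since $s>s_M^+$, Lemma 3 gives (5) and $a\ne0$. For all other pairs the kernel is at most $1-2/s$. So $\Xi$ is injective and satisfies (1).

The values of $\Xi$ lie in $\bigoplus_{k\in\mathbb Z^M}V_k$, where the $V_k$ have a common finite dimension. On the cell $Q_i=\ell(i+[0,1)^M)$, the values and derivatives of $\Xi$ lie in $H_i=\bigoplus_{|k-i|_\infty\le2}V_k$.

*Step 2: random placement.* Fix $0<t<1-2/s$ and a small $\varepsilon>0$. Consider the $m=(2n+1)^M$ cells with $|i|_\infty\le n$. Let $A_k:V_k\to\mathbb R^N$ be independent matrices with $\mathcal N(0,1/N)$ entries, and let $A$ act as $A_k$ on $V_k$. We define two types of bad event.

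- $\mathcal E_k$, for $|k|_\infty\le n+2$: the restriction of $A$ to $\bigoplus_{|k'-k|_\infty\le8}V_{k'}$ has a singular value outside $[1-\varepsilon,1+\varepsilon]$.
- $\mathcal F_{ii'}$, for cells with $|i-i'|_\infty>4$: some unit vectors in $AH_i$ and $AH_{i'}$ have inner product greater than $t+\varepsilon$.

The dimensions involved are fixed, so $\Pr(\mathcal E_k)\to0$ as $N\to\infty$. The subspaces $AH_i$ and $AH_{i'}$ are independent and uniformly distributed. Take an $\varepsilon/2$-net in the unit sphere of each. The measure of a spherical cap then gives $\Pr(\mathcal F_{ii'})\le C(1-t^2)^{N/2}$.

Each event shares matrices with at most $C_1$ events of the first type and $C_1m$ events of the second. The Lovász local lemma [16, Lemma 5.1.1] states that all events can be avoided if they have weights $w$ such that each probability is at most $w\prod(1-w')$, the product being over the dependent events. Use weight $1/2$ for the first type and $1/m$ for the second. It then suffices that
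$$\Pr(\mathcal E_k)\le8^{-C_1}/2,\qquad\Pr(\mathcal F_{ii'})\le8^{-C_1}/m .$$
For large $N$, both conditions hold with some $m\ge c(1-t^2)^{-N/2}$. Fix such an $A$.

*Step 3: exact orthogonality.* Treat the indices $|k|_\infty\le n+2$ one residue class modulo 9 at a time. Project $A_k$ orthogonally to the ranges of the already treated matrices with $|k'-k|_\infty\le8$. Let $\tilde A_k$ be the isometric factor in the polar decomposition of the result.

There are only $9^M$ rounds and no $\mathcal E_k$ occurs. By induction on the rounds, $\|\tilde A_k-A_k\|\le C_2\varepsilon$. By construction, $\tilde A$ is an exact isometry on $H_i+H_{i'}$ whenever $|i-i'|_\infty\le4$.

Put $S=\tilde A\,\Xi$ on $B^M_{n\ell}$. Then $|S|=1$, and $S$ has the same metric as $\Xi$. For points in cells with $|i-i'|_\infty\le4$, injectivity and (1) are inherited from $\Xi$. For all other pairs, $\langle S(x),S(y)\rangle\le t+C_3\varepsilon\le1-2/s$ if $\varepsilon$ is small, so the chord is at least $2/\sqrt s$.

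Thus $S$ is admissible and shape preserving, and
$$\frac MN\ln(n\ell)^2\ge-\ln(1-t^2)-o(1).$$
Let $t\to1-2/s$, and note that $-\ln(1-(1-2/s)^2)=E_{\rm GV}(s)$. ∎

### 2) Proof of Proposition 5

Let $\Psi$ be as in Lemma 3. Let $A$ be a Gaussian operator with $N$ independent rows, normalized so that $E|Az|^2=|z|^2$. Then $f=A\Psi$ is a smooth Gaussian field. We use the matrix deviation inequality [17, Sec. 9.1]:

$$E\sup_{z\in Z}\big||Az|-|z|\big|\le CN^{-1/2}\,E\sup_{z\in Z}|\langle g,z\rangle|,\tag{7}$$

where $g$ is a standard Gaussian vector.

Let $Z$ consist of the vectors
$$\Psi(x),\qquad\Psi(y)-\Psi(x),\qquad a,\qquad b-\theta\,\partial_v\Psi(x),$$
for $x,y\in B^M_{2L}$, $|v|=1$, $0\le d\le3$ and $|\theta|\le1$. By property 4 of Lemma 3, each family is bounded by $C$ and is $C$-Lipschitz in at most $2M+2$ parameters. Dudley's inequality [17, Sec. 8.1] bounds the right side of (7) by $C\sqrt{M\ln L/N}$. Hence some $A$ changes all norms in $Z$ by at most $\eta=c\varepsilon$, where $c$ may be taken as small as we wish.

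It follows that $|f|\le1+\eta$ and that the singular values of $Df$ lie in $[1-\eta,1+\eta]$. For $\Psi$, the tangential part of $b$ is $\theta\,\partial_v\Psi(x)$ with $|\theta|\le|b|<1$. Since $|a|\ge1/3$, the mapping $f$ is injective on near pairs and satisfies (5) with $s=s_M^++C\eta$. All other chords have length at least $2/\sqrt{s_M^+}-\eta$. Now take
$$S(x)=\frac1{1+\eta}\,f\Big(\frac{1+\eta}{1-\eta}\,x\Big).\qquad∎$$

### 3) Proof of Proposition 6

Define an *$(m,k,\Lambda,\theta)$-tube* to be a smooth injection $\Theta:B^m_\Lambda\times B^k_\theta\to B^{m+k}_1$ with $D\Theta^{\mathsf T}D\Theta\succeq I$ and $\|D\Theta\|,\|D^2\Theta\|\le1/\theta$.

**Lemma 5.** There is an absolute constant $\Lambda_0$ such that an $(m,k,\Lambda,\Lambda^{-20})$-tube exists whenever $k\ge25m$ and $\Lambda\ge\Lambda_0$.

*Proof.* Let $f=A\Psi$ be the field above, with $m$ variables and $k$ components. Apply (7) to the derivatives of $\Psi$. With probability at least $3/4$, we have $\|D^if\|\le C\sqrt{\ln\Lambda}\le\Lambda$ on $B^m_{2\Lambda^4}$ for $0\le i\le3$.

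On $B^m_{\Lambda^4}$, let $z$ be either the vector $a$ of a near pair or the chord of any other pair, both formed from $\Psi$. Then $|z|\ge1/3$, and the $\chi^2$ tail bound gives $\Pr(|Az|\le2/\Lambda)\le(10/\Lambda)^k$. The parameters of $z$ have a net of mesh $\Lambda^{-3}$ with at most $\Lambda^{24m}$ points. The union bound over this net is at most $(10^{25}/\Lambda)^m\le1/4$. On the event above, $Az$ is $C\Lambda$-Lipschitz in the parameters. So some $f$ satisfies the derivative bounds together with
$$|f(x)-f(y)|\ge\Lambda^{-1}\min\{|x-y|,1\}.$$

Put $h(x)=f(\Lambda^3x)/(2\Lambda)$ on $B^m_\Lambda$. Then
$$|h|\le\tfrac12,\qquad\|D^ih\|\le\Lambda^{3i},\qquad|h(x)-h(y)|\ge\tfrac12\min\{\Lambda|x-y|,\Lambda^{-2}\}.$$
In particular $|Dh\,v|\ge4|v|$. For $|w|<\Lambda^{-20}$ define
$$\Theta(x,w)=\big(h(x)+4w,\ Dh(x)^{\mathsf T}w\big).$$
Then $|\Theta|<1$ and $\|D\Theta\|,\|D^2\Theta\|\le\Lambda^7$.

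At $w=0$, the derivative maps $(v,\omega)$ to $(Dh\,v+4\omega,\,Dh^{\mathsf T}\omega)$. Split $\omega$ into its parts along and orthogonal to the range of $Dh$, and use $|p+q|^2+|q|^2\ge(|p|^2+|q|^2)/3$. This shows that all singular values are at least $4/\sqrt3$. They therefore exceed $2$ for $|w|<\Lambda^{-20}$.

If two points have the same image, the first component of $\Theta$ gives $|h(x)-h(x')|\le8\Lambda^{-20}$. So their distance $\delta$ is at most $3\Lambda^{-20}$. Taylor's formula gives $0\ge2\delta-\Lambda^7\delta^2/2$, and hence $\delta=0$. ∎

*Composition.* Let $\Theta$ be an $(m,m'+k,\Lambda,\theta)$-tube and $\Theta'$ an $(m',k,\Lambda/\theta,\theta')$-tube, with $\theta,\theta'\le1/2$. By the chain rule,
$$(x,x',w)\mapsto\Theta\big(x,\ \theta\,\Theta'(x'/\theta,\,w/\theta)\big)$$
restricts to an $(m+m',k,\Lambda,(\theta\theta')^2)$-tube.

Put $k=N-M$. Split the $M$ source coordinates into $q\le\lceil50/(r_0-1)\rceil$ blocks, each of size at most $k/25$. By Lemma 5 and induction on $q$, for every $\Lambda\ge\Lambda_0$ there is an $(M,k,\Lambda,\theta)$-tube $\Theta$ with $\theta=\Lambda^{-a_q}$. Here $a_1=20$ and $a_{q+1}=2(20+21a_q)$.

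*The canal condition.* Let $S=\Theta(\cdot,0)$ on $B^M_{\Lambda-1}$, and put $z=S(y)-S(x)$.

Suppose first that $|z|<\theta$. Since $\Theta$ is an expanding local diffeomorphism, the segment from $S(x)$ to $S(y)$ lifts to a path from $(x,0)$ of length at most $|z|$. By injectivity the path ends at $(y,0)$. So $|x-y|\le|z|$, and Taylor's formula gives $\operatorname{dist}(z,T_x)\le|z|^2/(2\theta)$.

If instead $|z|\ge\theta$, then $\operatorname{dist}(z,T_x)\le|z|\le|z|^2/\theta$.

Thus $S$ is $s$-admissible with $s=4\Lambda^{2a_q}$, and $L=(s/4)^{1/(2a_q)}-1$. Since $q$ is bounded in terms of $r_0$, the proposition follows. ∎
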